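\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Fixed Task Prices Are Necessary and Sufficient for Multi-Task Federated Learning with Dynamic Knowledge Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a swarm of unmanned aerial vehicles (UAVs) trains several tasks, a coordinator decides in each round which tasks receive data and which use one another's gradients. Current schemes base these decisions on running averages of losses, affinities and Shapley values. Their analyses do not determine which schemes converge, or how well the best one can do. We address both questions for smooth nonconvex losses. We prove that the minimax training cost, over deterministic policies with unlimited memory, is given by a static problem that assigns one price to each task. For long runs with small learning rates, the formula is exact without gradient noise and tight within a factor of two with noise. A memoryless policy attains it. In particular, a sharing rule has the convergence guarantee of gradient descent if and only if it makes sufficient progress on one fixed weighted sum of the losses. The theorem yields closed-form sharing and attention weights. For $M$ tasks with equal data, it shows that an affinity test keeps this guarantee exactly when its cosine error is below $1/(M-1)$. It also shows that a sharing graph keeps the guarantee under arbitrary data allocation exactly when it is acyclic. Finally, we construct three smooth tasks on which the widely used PCGrad method, with exact gradients, drives every loss to infinity.
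\end{abstract}

\section{Introduction}
Images collected by a UAV swarm can serve several learning tasks, such as fire detection and scene recognition. Yang et al.~\cite{yang} proposed a federated architecture for this setting. Each task is hosted by a ground emergency vehicle (EV) and keeps its own feature extractor. A task attention mechanism guides the assignment of UAVs to EVs, and an affinity test adapted from \cite{fifty} decides which other tasks' gradients each EV applies. The resulting sharing is directed and time-varying, and every gradient is computed at the sender's parameters. The one-round bound in \cite{yang} has additive terms that do not shrink with the learning rate, so it leaves both convergence and optimality open.

Earlier theory falls into two groups. The first fixes the sharing pattern. Cavallanti et al.~\cite{cav} and Cesa-Bianchi et al.~\cite{cesa} use a positive definite interaction matrix in online learning. Even et al.~\cite{even} use a symmetric positive semidefinite matrix for convex tasks, and prove sample complexity lower bounds. Zhang and Azizan~\cite{zhang} and Labbi et al.~\cite{labbi} obtain speedups for linear stochastic approximation with unknown heterogeneity.

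The second group adapts the weights while training a single model. Du et al.~\cite{du} admit an auxiliary gradient when its cosine with the target gradient is positive. Kiselman and Levy~\cite{kis} choose weights that minimize a convergence bound. Yu et al.~\cite{yu} introduced PCGrad and analyzed it for two tasks, and Liu et al.~\cite{liu} designed a method that descends the average loss. Zhou et al.~\cite{zhou} showed that gradient noise can prevent such methods from converging. Kurin et al.~\cite{kurin} found empirically that a fixed sum of losses is hard to beat.

These works analyze particular methods. To our knowledge, none gives a condition that is necessary and sufficient for general sharing rules, or determines whether history-dependent attention improves the worst case. Our contributions are as follows.
\begin{itemize}
\item We reduce the minimax cost of dynamic sharing and association to a static pricing problem (Theorem~\ref{main}). If every choice of prices admits a state in which the priced loss must rise, then all losses can be made to diverge together (Theorem~\ref{div}).
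\item We derive the sharing and attention weights of the matching policy. Tasks with average correlation $\bar\rho$ have minimax speedup $1+(M-1)\bar\rho^2$, within a factor of two (Corollary~\ref{speed}).
\item We find the exact error tolerance of affinity tests, characterize the admissible sharing graphs, and prove that PCGrad can diverge with three tasks (Theorems~\ref{gate}--\ref{pc}).
\end{itemize}

The upper bound is a drift argument of the kind developed in \cite{neely}. The main work is the converse, which combines Blackwell's approachability strategy~\cite{black} with smooth interpolation~\cite{wells,alm}. Drori and Shamir~\cite{drori} used interpolation, and noise in fresh coordinates, in lower bounds for single-task SGD. For constant sharing matrices our criterion becomes diagonal stability, whose sufficiency for related nonlinear systems goes back to Persidskii; see \cite{kushel}.

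\section{System Model}
\subsection{Federated Learning System}
There are $M\ge2$ tasks. Task $m$ has a loss $F_m:\R^d\to[0,\infty)$ and parameters $w_{m,t}$, with $w_{m,0}=0$. Write $g_{m,t}=\nabla F_m(w_{m,t})$. The \emph{affinity matrix} $X_t$ is the Gram matrix
\[
(X_t)_{mi}=\ip{g_{m,t}}{g_{i,t}} .
\]
A step $-\eta g_{i,t}$ lowers the loss of task $m$ by $\eta(X_t)_{mi}+O(\eta^2)$, so $X_t$ is the first-order information that a lookahead test measures. Round $t$ has four steps.

$\bullet$ \textbf{(Step 1 Network State)} A state $h_t$ from a finite set is revealed. It can describe channels, available UAVs, or the outcome of an imperfect test. State $h$ may occur only when $X_t$ lies in a given set $\X_h$. The states are otherwise arbitrary.

$\bullet$ \textbf{(Step 2 Association and Sharing Decision)} The coordinator selects an action $a_t\in\U_{h_t}$, where the sets $\U_h$ are disjoint. The action determines a sharing matrix $A=A(X_t,a_t)$, noise levels $\sigma_i(a_t)$, and a cost $c(X_t,a_t)$.

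$\bullet$ \textbf{(Step 3 Local Training)} EV $i$ receives $g_{i,t}+\xi_{i,t}$ from its UAVs, where $\xi_{i,t}$ is noise.

$\bullet$ \textbf{(Step 4 Knowledge Sharing)} With learning rate $\eta>0$,
\begin{equation}\label{upd}
w_{m,t+1}=w_{m,t}-\eta\sum_i A_{mi}(g_{i,t}+\xi_{i,t}).
\end{equation}

The update of \cite{yang} is the case
\begin{equation}\label{avg}
A_{mi}=\frac{D_i}{\sum_{j\in S_m}D_j}\quad(i\in S_m),\qquad A_{mi}=0\quad(i\notin S_m).
\end{equation}
Here $D_i>0$ is the data volume assigned to task $i$, and $S_m\ni m$ is the set of tasks whose gradients task $m$ uses. Methods with one common model are the case of equal rows.

We leave the private predictors of \cite{yang} out of the notation. Our hard instances can ignore them, and in the noise-free upper bounds they only add further decrease once $\eta$ is small.

\subsection{Cost and Policy Model}
Fix a set $\X$ of positive semidefinite matrices, and let $\tau$ be the first round with $X_\tau\notin\X$. The total cost is
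\[
J=\sum_{t<\tau}c(X_t,a_t).
\]
The set $\X$ expresses that training is unfinished, as in $\tr X\ge M\epsilon^2$, together with any promise about task correlation along the run. Taking $c=1$ counts rounds, and taking $c$ to be the round's energy counts energy. Taking $c=\tr X$ gives the usual sum of squared gradient norms.

A \emph{policy} chooses $a_t$ as any deterministic function of all states and loss values so far, and of all inner products among the true and received gradients so far. It can therefore use moving averages, virtual queues, and Shapley values computed from these quantities.

\section{Problem Analysis and Problem Formulation}
\subsection{Problem Analysis}
A sharing step can help one task and harm another. The simplest way to control this is to fix prices $p_m$ and always decrease $\sum_mp_mF_m$. This looks restrictive, because a policy could remember which tasks were harmed and compensate them later. We show that such compensation gains nothing in the worst case.

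\subsection{Convergence Analysis}
\noindent\textbf{\textit{Assumption 1.}} Each $F_m$ is nonnegative and $L$-smooth, meaning that its gradient is $L$-Lipschitz. Also $F_m(0)\le R\Delta_m$, where the $\Delta_m>0$ are fixed and $R$ scales the length of the run.

\noindent\textbf{\textit{Assumption 2.}} Given the past, $h_t$ and $a_t$, the $\xi_{i,t}$ are independent and centered, with $\E\|\xi_{i,t}\|^2\le\sigma_i^2(a_t)$.

\noindent\textbf{\textit{Assumption 3.}} The set $\X$ is convex and contains a positive definite matrix. The sets $\X_h$ are open in $\X$ and cover it. Each $\U_h$ is nonempty and compact, and $A,\sigma_i,c$ are continuous on $\X\times\U_h$. The matrix $A$ has nonnegative entries and row sums in $[\lambda_0,\lambda_1]\subset(0,\infty)$. Finally, $c\ge c_0\tr X$ for some $c_0>0$.

The last condition holds for rounds and for energy when gradients are bounded, as is assumed in \cite{yang}. The dynamic problem is
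\[
\mathcal P_1:\qquad J^*(R)=\inf_{\text{policies}}\ \sup\ \E J ,
\]
where the supremum is over dimensions, losses, noise and state sequences.

For $\kappa\ge0$, define the \emph{gain} of task $m$ by
\[
r^\kappa_m(X,a)=(AX)_{mm}-\kappa\sum_iA_{mi}^2\sigma_i^2 .
\]
The static pricing problem is
\[
\mathcal P_2:\qquad v(\kappa)=\min_{p\ge0}\ \ip p\Delta
\quad\text{s.t.}\quad
\max_{a\in\U_h}\big\{\ip p{r^\kappa(X,a)}-c(X,a)\big\}\ge0\quad\forall h,\ \forall X\in\X_h .
\]
Its constraint says that, in every state, some action earns enough priced progress to cover its cost. The feasible set is closed, and we put $v(\kappa)=\infty$ if it is empty.

The converse rests on two lemmas. The first says that smoothness places no restriction on slowly varying affinities.

\begin{lemma}\label{real}
Let $\K\subseteq\X$ be the convex hull of finitely many positive definite matrices, and let $\Gamma^2=\max_{\K}\tr X$. There is $\vartheta>0$ with the following property. Take any actions $a_t$, matrices $X_0,\dots,X_T\in\K$ and vectors $\ell_0,\dots,\ell_T\in\R^M$ with
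\begin{equation}\label{script}
\|X_{t+1}-X_t\|\le\eta\vartheta,\qquad
\ell_{t+1}=\ell_t-\eta\, r^{\eta L/4}(X_t,a_t),\qquad
\ell_{m,t}\ge\frac{\Gamma^2}{2L}.
\end{equation}
Then there are nonnegative $L$-smooth losses, and noise obeying Assumption~2, for which these actions surely produce the affinities $X_t$ and the loss values $\ell_t$. The inner products visible in round $t$ are fixed functions of $X_0,\dots,X_t,a_0,\dots,a_{t-1}$. Without noise, $d=M+1$ suffices and $T=\infty$ is allowed.
\end{lemma}

The second says that an adversary who can defeat each weighting separately can defeat all tasks at once.

\begin{lemma}\label{steer}
Let $u(X,a)\in\R^M$ be continuous. Suppose that for every probability vector $q$ there are $h$ and $X\in\X_h$ with $\max_{a\in\U_h}\ip q{u(X,a)}<0$. Then there are a set $\K$ as in Lemma~\ref{real} and $\gamma>0$ such that the following holds for every $\delta>0$ and some $B=B(\delta)$. One can choose $h_t$ and $X_t\in\K\cap\X_{h_t}$ from the earlier actions, with $\|X_{t+1}-X_t\|\le\delta$, so that whatever the actions are,
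\[
\sum_{s<t}u_m(X_s,a_s)\le B-\gamma t\qquad\text{for all }m,t.
\]
\end{lemma}

\noindent\textit{Proof:} See Appendices A and B.

\begin{theorem}\label{main}
Under Assumptions 1--3, the following hold.

\noindent(a) For every $\eta>0$,
\[
\liminf_{R\to\infty}\frac{\eta J^*(R)}R\ \ge\ v(\eta L/4).
\]
(b) Put $v=v(\eta L/2)$ and $K=L\lambda_1^2/(2c_0\min_m\Delta_m)$, and suppose $\eta Kv<1$. Let $p$ attain $v$. The memoryless policy
\begin{equation}\label{mw}
a_t\in\arg\max_{a\in\U_{h_t}}\big\{\ip p{r^{\eta L/2}(X_t,a)}-c(X_t,a)\big\}
\end{equation}
satisfies, for every $R$,
\[
\frac{\eta\,\E J}R\ \le\ \frac{v}{1-\eta Kv}.
\]
\end{theorem}

\begin{theorem}\label{div}
Let Assumption 3 hold with no noise. Suppose that for every nonzero $p\ge0$ there are $h$ and $X\in\X_h$ with $\max_{a\in\U_h}\ip p{r^0(X,a)}<0$. Then there is $\gamma>0$ such that, for every $\eta,L>0$ and every policy, some nonnegative $L$-smooth losses on $\R^{M+1}$ and some state sequence give
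\[
F_m(w_{m,t})\ge\gamma\eta t\qquad\text{for all }m,t .
\]
\end{theorem}

\noindent\textit{Proof:} See Appendix C.

\noindent\textbf{Remark 1:} Without noise, $v$ does not depend on $\kappa$, and the two bounds of Theorem~\ref{main} agree as $\eta\to0$. With noise, run \eqref{mw} at rate $\eta/2$. Its cost is at most $2/(1-\eta Kv(\eta L/4)/2)$ times the lower bound for all policies at rate $\eta$. When $v(\eta L/4)$ is finite, this factor tends to $2$ as $\eta\to0$ with the $\eta\sigma_i^2$ fixed.

\noindent\textbf{Remark 2:} If the tasks may start at different points, part (a) holds even for identical losses (Appendix A). A bound on gradient differences at a common parameter, such as Assumption~3 of \cite{yang}, therefore cannot by itself replace $\mathcal P_2$.

A \emph{rule} is a system with one action per state. For rules we take no noise, $c=\tr X$, $\Delta=\one$, and $\X$ the whole positive semidefinite cone. A rule is \emph{safe} if there are $C$ and $\eta_0>0$ such that
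\begin{equation}\label{safe}
\eta\sum_{t\ge0}\sum_m\|g_{m,t}\|^2\le C\max_mF_m(0)
\end{equation}
for all $\eta<\eta_0$, all losses and all state sequences. This is the standard guarantee of gradient descent. Theorem~\ref{main} immediately gives a converse Lyapunov theorem.

\begin{corollary}\label{conv}
A rule is safe if and only if one vector $p\ge0$ satisfies $\sum_mp_m(AX)_{mm}\ge\tr X$ for every pair $(X,A)$ that the rule permits. The infimum of the valid constants $C$ is $v$, the minimum of $\sum_mp_m$ over such $p$.
\end{corollary}

Separate training has $v=M$, so we call $v/M$ the \emph{slowdown} of a rule.

\section{Proposed Algorithm}
We first make policy \eqref{mw} explicit, and then apply the criterion to existing mechanisms.

\subsection{Task Attention Mechanism}
Suppose that in state $h$ the UAV-EV associations offer finitely many volume vectors $D$, at energies $E_h(D)>0$. Let $\X$ be bounded, $\sigma_i^2=\sigma^2/D_i$, and $c=E_h(D)$. An action is a pair $(D,A)$, with $A$ restricted only by Assumption~3.

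For fixed $D$, problem \eqref{mw} splits into one concave quadratic program per row of $A$. The KKT conditions give
\begin{equation}\label{soft}
\eta A_{mi}=\frac{D_i\,(X_{mi}-\mu_m)_+}{L\sigma^2}.
\end{equation}
Here $\mu_m=0$ if the resulting row sum lies in $[\lambda_0,\lambda_1]$. Otherwise $\mu_m$ makes the row sum equal to the violated endpoint. The sharing weights thus increase linearly with affinity above a threshold, and they do not depend on the prices.

When the row-sum bounds are inactive, substituting \eqref{soft} leaves
\begin{equation}\label{att}
\max_D\ \sum_i\alpha_iD_i-E_h(D),\qquad
\alpha_i=\frac1{2\eta L\sigma^2}\sum_mp_m\,(X_{mi})_+^2 .
\end{equation}
This has the form of the per-round objective in \cite{yang}: attention-weighted data volume minus energy. Theorem~\ref{main} justifies that form and supplies the attention weights.

\subsection{Task Affinity}
To first order, an exact lookahead test admits task $i$ into $S_m$ only if $X_{mi}>0$. A test that uses a small validation set or stale averages makes errors. We say that it has \emph{tolerance} $\rho\ge0$ if it may output any sets $S_m$ with
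\[
X_{mi}>-\rho\sqrt{X_{mm}X_{ii}}\qquad\text{for all }i\in S_m\setminus\{m\}.
\]
The state consists of these sets and a volume vector from a finite list. The matrix $A$ is given by \eqref{avg}.

\begin{theorem}\label{gate}
(a) The rule is safe if $\rho\Lambda<1$, where
\[
\Lambda^2=\max_D\ \frac{M-1}M\sum_m\Big(\frac{\sum_iD_i}{D_m}-1\Big).
\]
(b) With equal volumes, it is safe if and only if $\rho<1/(M-1)$. Its slowdown is then exactly $M/(1-(M-1)\rho)$.

\noindent(c) With equal volumes, $M\ge3$ and $\rho\ge3/M$, all losses can diverge at any learning rate.
\end{theorem}

\noindent\textit{Proof:} See Appendix D.

Safety at $\rho=0$ is essentially the observation of \cite{du}. The theorem shows that the margin for error vanishes as the number of tasks grows.

\subsection{Sharing Graphs and UAV-EV Association}
We next let the sharing matrix vary with no regard to the affinities. The \emph{sharing graph} has an edge $i\to m$ when $i\in S_m\setminus\{m\}$.

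\begin{theorem}\label{graph}
(a) Arbitrary switching within a finite set of row-stochastic matrices is safe if and only if one diagonal $P\succeq0$ satisfies $PA+A^\top P\succeq2I$ for all of them. The value $v$ is the minimum of $\tr P$.

\noindent(b) Fix the graph in \eqref{avg}. If it is acyclic, it is safe for every finite list of volume vectors. If it has a directed cycle, it is unsafe whenever the list contains all permutations of $(k,1,\dots,1)$ for some $k\ge4+2\sqrt M$.

\noindent(c) If a single matrix $A$ is unsafe, there are least-squares tasks whose gradients fail to converge to zero at every learning rate.
\end{theorem}

\noindent\textit{Proof:} See Appendix E.

Part (c) shows that, for a constant matrix, failure does not require nonconvex losses. Its proof follows the descriptions of diagonal stability in \cite{bbp,kra}.

\subsection{Performance and Complexity Analysis}
The pricing problem also measures the benefit of sharing. Let every task receive the same volume $D_0$, and put $c=1$ and $\Delta=\one$. For $0\le\bar\rho<1$ and $G^2\ge M\epsilon^2>0$, take
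\[
\X=\Big\{X\succeq0:\ M\epsilon^2\le\tr X\le G^2,\ \ \sum_{m}\sum_{i\ne m}X_{mi}\ge\bar\rho\,(M-1)\tr X\Big\}.
\]
Only the average correlation is constrained, so the related pairs may change over time.

\begin{corollary}\label{speed}
Put
\[
T^\circ=\frac{L\sigma^2R}{D_0\,\epsilon^4\,(1+(M-1)\bar\rho^2)} .
\]
Every policy needs at least $(1-o(1))T^\circ$ rounds in the worst case as $R\to\infty$. If $\sigma^2>D_0G^2$, the weights \eqref{soft} with $\mu_m=0$ give $\E\tau\le2T^\circ/(1-D_0G^2/\sigma^2)$.
\end{corollary}

\begin{proof}
Write $s=1+(M-1)\bar\rho^2$. At $X=\epsilon^2((1-\bar\rho)I+\bar\rho\one\one^\top)$, every gain is at most $D_0\epsilon^4s/(4\kappa\sigma^2)$. Hence $v(\kappa)\ge4\kappa\sigma^2/(D_0\epsilon^4s)$, and Theorem~\ref{main}(a) gives the lower bound.

For the upper bound, use $\|\sum_iA_{mi}g_i\|^2\le G^2\sum_iA_{mi}^2$. By smoothness, each round lowers $\sum_mF_m$ in expectation by at least
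\[
\frac{D_0}{2L\sigma^2}\Big(1-\frac{D_0G^2}{\sigma^2}\Big)\sum_{m,i}(X_{mi})_+^2 .
\]
Cauchy--Schwarz, applied separately on and off the diagonal, bounds the last sum below by $s(\tr X)^2/M\ge Ms\epsilon^4$. The initial total loss is at most $MR$.
\end{proof}

Adding $\lambda_0I$ to these weights enforces the row-sum floor of Assumption~3 and changes the bound by a factor $1+O(\lambda_0)$. Given $X$, the attention weights \eqref{att} take $O(M^2)$ operations, compared with $O(M2^M)$ for the Shapley weights of \cite{yang}. The prices are computed once. Problem $\mathcal P_2$ is convex for rules, but it need not be convex in general.

Finally, consider PCGrad~\cite{yu}, which trains one common model. For each $i$, it starts from $g_i$ and visits the other gradients in random order. Whenever the current vector has negative inner product with $g_j$, it is projected onto $g_j^\perp$. The update direction is the sum of the resulting vectors. For three tasks this method meets the hypothesis of Theorem~\ref{div}. Because there is one common model, the bad instance can even be chosen independently of the learning rate and the orders.

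\begin{theorem}\label{pc}
There are three nonnegative $C^\infty$ losses with Lipschitz gradients, an initial point, and $\eta_0>0$ with the following property. For every $\eta<\eta_0$ and every choice of projection orders, PCGrad with exact gradients sends all three losses to infinity.
\end{theorem}

\noindent\textit{Proof:} See Appendix F.

\section{Numerical Results}
Table~\ref{tab} lists exact values obtained from Theorem~\ref{graph}(a). No simulation is involved.

\begin{table}[h]
\centering
\caption{Worst-case slowdown relative to separate training}\label{tab}
\begin{tabular}{ll}
\toprule
Sharing pattern & Slowdown\\
\midrule
Two tasks, one fixed edge, equal volumes & $5/2$\\
Two tasks, one edge of varying direction, sender's weight $b<2\sqrt2-2$ & $2/(2-(1+\sqrt2)b)$\\
Directed cycle, equal volumes, $M$ odd & $2/(1-\cos(\pi/M))$\\
Directed cycle, equal volumes, $M$ even & $\infty$\\
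\bottomrule
\end{tabular}
\end{table}

In the first row, the constraints are $p_1>2$ and $(p_1/2-1)(p_2-1)\ge p_1^2/16$, and the optimum is $p=(8/3,7/3)$. In the other rows, symmetry and convexity allow equal prices, so the slowdown is the reciprocal of the least eigenvalue of $(A+A^\top)/2$.

The second row shows why association and sharing must be analyzed together. Each direction is safe by itself. Once the sender holds more than $2+2\sqrt2\approx4.83$ times the receiver's data, the least eigenvalue is negative. By symmetry Theorem~\ref{div} then applies, and switching between the two directions can make both losses diverge.

\section{Conclusion}
The worst-case cost of dynamic task knowledge sharing is governed by one fixed price per task. This gives a necessary and sufficient condition for the gradient-descent guarantee, an exact constant without noise, and explicit sharing and attention weights.

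The results have limits. The general lower bound is asymptotic and covers deterministic policies. The matching policy is given the affinity matrix, and a factor of two remains under noise. We treat unbiased gradients and a single cost, so biased UAV sampling and separate energy budgets remain open.

\section{Appendix}
\subsection{Proof of Lemma \ref{real}}
We use Wells's extension theorem~\cite{wells} in the explicit form of \cite{alm}. Let values $f_x$ and vectors $g_x$ be given on a set $E\subset\R^d$, and suppose that for all $x,y\in E$,
\begin{equation}\label{W}
\Big|f_y-f_x-\tfrac12\ip{g_x+g_y}{y-x}\Big|\le\frac L4\|y-x\|^2-\frac1{4L}\|g_y-g_x\|^2 .
\end{equation}
Put
\[
\phi(w)=\tfrac L2\|w\|^2+\inf_{x\in E}\big\{f_x+\ip{g_x}{w-x}+\tfrac L2\|w-x\|^2\big\},
\]
and let $\operatorname{conv}\phi$ be its convex envelope. Then $F=\operatorname{conv}\phi-\frac L2\|\cdot\|^2$ is $L$-smooth and has the given values and gradients. If $f_x\ge\|g_x\|^2/(2L)$ on $E$, then $\phi$ dominates the convex function $\frac L2\|\cdot\|^2$, so $F\ge0$.

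Choose $\zeta>0$ with $X\succ\zeta^2\one\one^\top$ on $\K$. Let $g_m(X)\in\R^{M+1}$ be column $m$ of
\[
\begin{pmatrix}(X-\zeta^2\one\one^\top)^{1/2}\\ \zeta\one^\top\end{pmatrix}.
\]
These columns have Gram matrix $X$ and are $K_1$-Lipschitz on $\K$ for some $K_1$. Their common last coordinate acts as a clock: every action advances it, so no task can return to an earlier point.

Set $g_{m,t}=g_m(X_t)$. Add an orthonormal coordinate $e_{i,t}$ for each $i$ and each $t<T$. Let $\xi_{i,t}=\pm\sigma_i(a_t)e_{i,t}$ with independent fair signs. No inner product among true and received gradients depends on the signs. Without noise, these coordinates are omitted.

Fix $m$ and drop it from the notation. Write the iterate defined by \eqref{upd} as $(x_t,y_t)$, where $x_t\in\R^{M+1}$ is deterministic and $y_t$ is the noise part. For every sign pattern, prescribe the value $\ell_t$ and gradient $(g_t,0)$ at $(x_t,y_t)$. It remains to check \eqref{W}.

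Take $t\le t'$ and any two sign patterns. Put
\[
s=\eta(t'-t),\qquad n=\eta^2\sum_{k=t}^{t'-1}\sum_iA_{mi}(X_k,a_k)^2\sigma_i^2(a_k).
\]
The clock moves by at least $\zeta\lambda_0s$. The noise coordinates of rounds $t,\dots,t'-1$ vanish at the earlier point. The squared distance between the two points is therefore at least $\zeta^2\lambda_0^2s^2+n$. By \eqref{script},
\[
\ell_{t'}-\ell_t-\tfrac12\ip{g_t+g_{t'}}{x_{t'}-x_t}
=\frac{Ln}4+\sum_{k=t}^{t'-1}\Big\langle g_k-\frac{g_t+g_{t'}}2,\ x_{k+1}-x_k\Big\rangle .
\]
Any two gradients in this time range differ by at most $K_1\vartheta s$, and $\|x_{k+1}-x_k\|\le\eta\lambda_1\Gamma$. The last sum thus has modulus at most $K_1\vartheta\lambda_1\Gamma s^2$. So \eqref{W} holds provided that
\[
K_1\vartheta\lambda_1\Gamma+\frac{K_1^2\vartheta^2}{4L}\le\frac{L\zeta^2\lambda_0^2}4,
\]
which is true for small $\vartheta$. The last condition in \eqref{script} gives nonnegativity. \hfill$\square$

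For Remark 2, translate the $M$ finite data sets far apart along one more coordinate. Then \eqref{W} also holds between different sets, so one function interpolates them all.

\subsection{Proof of Lemma \ref{steer}}
Each witness $X$ can be moved slightly toward a positive definite element of $\X$. By openness and continuity it remains a witness, both for $q$ and for nearby vectors. Compactness of the simplex gives finitely many pairs $(X^j,h^j)$ with $X^j\succ0$, and some $\gamma>0$, such that every $q$ has an index $j$ with
\[
\ip q{u(X^j,a)}\le-3\gamma\qquad\text{for all }a\in\U_{h^j}.
\]
Let $\K$ be the convex hull of the $X^j$. Put $\bar u=u+2\gamma\one$, and let $b$ bound $\|\bar u\|$ over $\K$ and all actions. Choose positive integers $n_1\ge\operatorname{diam}(\K)/\delta$ and $n_2\ge n_1b/\gamma$, and put $n=n_1+n_2$.

Start anywhere in $\K$ and proceed in blocks of $n$ rounds. Let $U_k$ be the sum of $\bar u$ over the first $k$ blocks. For the next block, take $q$ proportional to the positive part $(U_k)_+$, or arbitrary if that is zero, and select its index $j$. Spend $n_1$ rounds moving along a segment to $X^j$, using any permitted states. Then hold $(X^j,h^j)$ for $n_2$ rounds. Whatever the actions are,
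\[
\ip q{U_{k+1}-U_k}\le n_1b-n_2\gamma\le0 .
\]
As in Blackwell's argument,
\[
\|(U_{k+1})_+\|^2\le\|(U_k)_++U_{k+1}-U_k\|^2\le\|(U_k)_+\|^2+n^2b^2 .
\]
Hence $\|(U_k)_+\|\le nb\sqrt k$. Allowing for an unfinished block,
\[
\sum_{s<t}u_m(X_s,a_s)\le nb(\sqrt t+1)-2\gamma t\le B-\gamma t,
\]
where $B=nb+n^2b^2/(4\gamma)$. \hfill$\square$

\subsection{Proofs of Theorems \ref{main} and \ref{div}}
\emph{Theorem \ref{main}(a).} Write $r=r^{\eta L/4}$. There is nothing to prove if $v(\eta L/4)=0$, so fix $0<C<v(\eta L/4)$. Define
\[
u_m=Cr_m/\Delta_m-c .
\]
For a probability vector $q$, the prices $p_m=Cq_m/\Delta_m$ have $\ip p\Delta=C$ and are therefore infeasible. Since $\ip qu=\ip pr-c$, Lemma~\ref{steer} applies. Take its set $\K$, take $\vartheta$ from Lemma~\ref{real}, and put $\delta=\eta\vartheta$.

Simulate any policy against this strategy. Report the inner products of Lemma~\ref{real}, and the losses given by $\ell_0=R\Delta$ and the recursion in \eqref{script}. If $J_t$ is the cost of the first $t$ rounds, then
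\begin{equation}\label{left}
\ell_{m,t}\ge\Delta_m\big(R-\eta(B+J_t)/C\big).
\end{equation}
On $\K$, the cost of a round lies between a positive constant and some $\bar c<\infty$. Put
\[
B'=B+\bar c+\frac{C\Gamma^2}{2\eta L\min_m\Delta_m},
\]
which depends on neither $R$ nor the policy. For $R>\eta B'/C$, stop at the first $T$ with $J_T\ge CR/\eta-B'$. For $t\le T$ we have $J_t\le CR/\eta-B'+\bar c$, so \eqref{left} gives $\ell_{m,t}\ge\Gamma^2/(2L)$.

Lemma~\ref{real} now provides actual losses and noise. By induction on $t$, the policy sees the simulated observations and takes the simulated actions. The affinities remain in $\X$ through round $T$, so surely $J\ge CR/\eta-B'$. Let $R\to\infty$, and then let $C\uparrow v(\eta L/4)$.

\emph{Theorem \ref{main}(b).} Let $\Phi_t=\sum_mp_mF_m(w_{m,t})$. For $t<\tau$, smoothness and Assumption~2 give
\[
\E_tF_m(w_{m,t+1})\le F_m(w_{m,t})-\eta r_m^{\eta L/2}+\frac{L\eta^2}2\Big\|\sum_iA_{mi}g_{i,t}\Big\|^2 .
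\]
The squared norm is at most $\lambda_1^2\tr X_t\le\lambda_1^2c/c_0$. Also $\sum_mp_m\le v/\min_m\Delta_m$, and \eqref{mw} ensures $\ip p{r^{\eta L/2}}\ge c$. Therefore
\[
\E_t\Phi_{t+1}\le\Phi_t-\eta(1-\eta Kv)\,c(X_t,a_t).
\]
Sum over $t<\min(\tau,T)$, use $\Phi_t\ge0$ and $\Phi_0\le Rv$, and let $T\to\infty$.

\emph{Theorem \ref{div}.} Apply Lemma~\ref{steer} with $u=r^0$, and run the same simulation forever from $\ell_{m,0}=\Gamma^2/(2L)+\eta B$. Then $\ell_{m,t}\ge\Gamma^2/(2L)+\gamma\eta t$. Lemma~\ref{real} with $T=\infty$ realizes this run. \hfill$\square$

\subsection{Proof of Theorem \ref{gate}}
(a) Put $z_m=\sqrt{A_{mm}X_{mm}}$. Define $Z_{mm}=0$ and $Z_{mi}=A_{mi}/\sqrt{A_{mm}A_{ii}}$ for $i\ne m$. The tolerance condition gives
\[
\tr(AX)\ge\|z\|^2-\rho\,z^\top Zz .
\]
Let $s_m=\sum_{i\in S_m}D_i$ and $s=\sum_iD_i$. Then
\[
\sum_iZ_{mi}^2=\sum_{i\in S_m\setminus\{m\}}\frac{D_is_i}{D_ms_m}
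\le\frac s{D_m}\Big(1-\frac{D_m}{s_m}\Big)\le\frac s{D_m}-1 .
\]
Since $Z$ has trace zero,
\[
z^\top Zz=\big\langle Z,\ zz^\top-\|z\|^2I/M\big\rangle\le\|Z\|_F\sqrt{1-1/M}\,\|z\|^2\le\Lambda\|z\|^2 .
\]
Thus $\tr(AX)\ge(1-\rho\Lambda)\min_m(D_m/s)\tr X$, and large equal prices are feasible.

(b) Equal volumes give $\Lambda=M-1$. For $\rho<1/(M-1)$, the last inequality shows that $v\le M^2/(1-(M-1)\rho)$.

Conversely, let $X$ have unit diagonal and off-diagonal entries $-\rho'$, where $-1<\rho'<\min\{\rho,1/(M-1)\}$. The complete graph is permitted, and each gain equals $(1-(M-1)\rho')/M$. Any feasible $p$ therefore has $\sum_mp_m\ge M^2/(1-(M-1)\rho')$. Letting $\rho'$ increase to its upper limit proves both claims.

(c) Put $\rho'=\sqrt8/M<\min\{\rho,1\}$ and $b=\rho'(M+2)/(2M)$. Take $g_1=e_1$ and $g_m=b(-\rho'e_1+\sqrt{1-\rho'^2}\,e_m)$ for $m>1$. The sets $S_1=\{1,\dots,M\}$ and $S_m=\{1,m\}$ are permitted, and
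\[
\sum_mr_m^0=\frac{1-(M-1)\rho'b}M+\frac{M-1}2(b^2-\rho'b)
=\frac1M-\frac{(M-1)(M+2)^2}{M^4}<0 .
\]
For any nonzero $p\ge0$, the average of $\ip p{r^0}$ over all relabelings of this configuration is negative. Some relabeling therefore meets the hypothesis of Theorem~\ref{div}. \hfill$\square$

\subsection{Proof of Theorem \ref{graph}}
(a) The inequality $\tr(PAX)\ge\tr X$ holds for all $X\succeq0$ exactly when $PA+A^\top P\succeq2I$. Apply Corollary~\ref{conv}.

(b) For an acyclic graph, order the tasks so that every $A$ is lower triangular. Put $P=\operatorname{diag}(\delta,\dots,\delta^M)$. As $\delta\to0$, the matrix $P^{1/2}AP^{-1/2}$ tends to the diagonal part of $A$, which is positive. So $PA+A^\top P\succ0$ for all the finitely many $A$ when $\delta$ is small. Rescale $P$.

Now suppose that $P$ is feasible, and take an edge $i\to m$. Give volume $k$ to task $i$ and volume $1$ to the others. Positivity of the principal minor on $\{m,i\}$ implies $p_m^2A_{mi}^2<4p_mp_iA_{mm}A_{ii}$. Hence
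\[
\frac{p_m}{p_i}<\frac{4A_{mm}}{A_{mi}^2}\le\frac{4(k+M)}{k^2}\le1 .
\]
Prices strictly decrease along every edge, so there is no directed cycle.

(c) Consider the compact convex set of vectors $((AX)_{mm})_m$ with $X\succeq0$ and $\tr X=1$. It meets the nonpositive orthant, since otherwise strict separation would give feasible prices. Take such an $X$, and write $X_{mi}=\ip{x_m}{x_i}$. On the indices with $x_m\ne0$, the matrix $Z_{mi}=A_{mi}X_{mi}$ satisfies $Z\one\le0$.

Fiedler and Pt\'ak~\cite{fp} proved that if all real eigenvalues of all principal submatrices of $Z$ are positive, then every $z\ne0$ has an index with $z_m(Zz)_m>0$. This fails for $z=\one$. Some principal submatrix $Z_I$ therefore has a real eigenvector $y$ with eigenvalue $\mu\le0$.

Set $F_m(w)=\frac12(\ip{x_m}w-y_m)^2$ for $m\in I$, and $F_m=0$ otherwise. The residual vector starts at $-y$ and is multiplied by $\mathrm{Id}-\eta Z_I$ in each round. It equals $-(1-\eta\mu)^ty$, so the gradients do not tend to zero. \hfill$\square$

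\subsection{Proof of Theorem \ref{pc}}
The PCGrad direction is $\sum_i\pi_ig_i$ with $\pi_i\ge1$. For each choice of orders, $\pi$ is a continuous function of $X$ wherever the diagonal of $X$ is positive. Write $\lambda=\sum_i\pi_i$ and $r=X\pi$.

\emph{A harmful configuration.} Take $g_1=(1,0)$ and $g_{2,3}=\frac1{32}(-\frac{\sqrt3}2,\pm\frac12)$. Depending on the order, the two projections send $g_1$ to $(\frac14,\pm\frac{\sqrt3}4)$ and then to $(-\frac18,\pm\frac{\sqrt3}8)$. The other two projected vectors have norm at most $\frac1{32}$. Hence $r_1\le-\frac{32}{512}$ and $r_2,r_3\le\frac5{512}$.

The first projected vector contributes $1+24\sqrt3$ to $\lambda$, and each of the others contributes between $1$ and $2+\frac1{32}$. Thus $44<\lambda<47$. With $\beta=2^{-12}$, all orders give
\[
r_1/\lambda<-3\beta,\qquad r_2/\lambda<\beta,\qquad r_3/\lambda<\beta .
\]
These inequalities persist for a nearby positive definite Gram matrix $X^1$. Let $X^2$ and $X^3$ be its cyclic relabelings.

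Choose a smooth $1$-periodic path $X(z)$ in their convex hull that rests at each $X^j$ for nearly a third of the period. Let $\varphi_m(z)$ be the minimum of $-r_m/\lambda$ over all orders at $X(z)$. It is continuous. If the transitions are short enough, then $\int_0^1\varphi_m>0$ for each $m$.

\emph{The losses.} Give $\R^4$ the coordinates $y=(\ell_1,\ell_2,\ell_3,z)$ and the Riemannian metric $H(z)^{-1}$, where
\[
H(z)=\begin{pmatrix}X(z)&-\zeta\one\\-\zeta\one^\top&1\end{pmatrix}
\]
and $\zeta>0$ is small enough that $H\succ0$. The gradients of the four coordinate functions then have Gram matrix $H(z)$. Choose $b>0$ with $H^{-1}\succ b^2I$.

By Nash's theorem~\cite{nash}, every compact smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Let $\iota$ embed the torus $\R^4/\mathbb Z^4$ with metric $H^{-1}-b^2I$. Then $y\mapsto(by,\iota(y))$ embeds $(\R^4,H^{-1})$ isometrically as the graph $\Sigma$ of a periodic map.

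By periodicity, the nearest-point projection onto $\Sigma$ is smooth, with bounded derivatives, in a tube of uniform radius. In that tube, let $\hat\ell_m$ and $\hat z$ be the coordinates of the nearest point, and let $Q=\frac12\operatorname{dist}(\cdot,\Sigma)^2$. Then $\|\nabla Q\|^2=2Q$, and $\nabla Q$ is orthogonal to $\nabla\hat\ell_m$ and $\nabla\hat z$.

The function $\hat\ell_m+Q$ differs from a linear function by a periodic one. Cut off the periodic part smoothly outside a thinner tube. Then compose with a smooth nonnegative function that is constant on $(-\infty,0]$ and is the identity on $[1,\infty)$. This gives a nonnegative $C^\infty$ loss $F_m$ with Lipschitz gradient. It equals $\hat\ell_m+Q$ in the thinner tube wherever $\hat\ell_m\ge1$.

\emph{The run.} Start on $\Sigma$ with all $\hat\ell_m$ large. While the iterate is in the region just described,
\[
Q_{t+1}\le(1-2\eta\lambda_t)Q_t+O(\eta^2),
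\]
where $\lambda_t\ge3$ is bounded. By induction $Q_t=O(\eta)$. The Gram matrix of $\nabla\hat\ell_1,\nabla\hat\ell_2,\nabla\hat\ell_3,\nabla\hat z$ is therefore $H(\hat z_t)+O(\sqrt\eta)$. Uniformly over rounds and orders, as $\eta\to0$,
\[
\hat z_{t+1}-\hat z_t=\eta\lambda_t(\zeta+o(1)),\qquad
\hat\ell_{m,t+1}-\hat\ell_{m,t}\ge\eta\lambda_t\big(\varphi_m(\hat z_t)-o(1)\big).
\]
Each unit advance of $\hat z$ takes $O(1/\eta)$ rounds. By a Riemann sum, it raises every $\hat\ell_m$ by at least $\zeta^{-1}\int_0^1\varphi_m-o(1)$, which is positive for small $\eta$. Within one such advance, $\hat\ell_m$ can fall by at most a constant independent of $\eta$. The iterate thus stays in the region forever, and all three losses tend to infinity. \hfill$\square$

\end{document}
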